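# The Price of Causality in Adversarial Perturbations for Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—An attacker who perturbs the input of a recurrent neural network in real time must commit to each perturbation before seeing the rest of the sequence. We determine what this costs, up to absolute constants. Consider small $\ell_\infty$-bounded perturbations, a hidden state of dimension $n\ge2$, and an end-to-end state Jacobian with condition number at most $\kappa$. The worst-case ratio between the state separations produced by the optimal clairvoyant attack and by the best causal attack has order $\kappa\sqrt{\ln(2n/\kappa^2)}$ when $\kappa^2\le n$, and order $\sqrt{n\ln(2\kappa^2/n)}$ when $\kappa^2\ge n$. These bounds do not depend on the sequence length $T$. They are attained by a randomized dynamic controller that stores $O(n^2)$ numbers, whereas every deterministic feedback law loses a factor of order $\sqrt T$. Explicit recurrent networks show that no causal attack can do better.

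*Index Terms*—Adversarial examples, Recurrent neural network, Competitive analysis, Grothendieck inequality.

## I. Introduction

Most adversarial attacks on neural networks optimize over the whole input at once. This is not possible when a recurrent neural network (RNN) reads a live signal, since the past can no longer be changed and the future is not yet known. Deka, Stipanović and Tomlin [1] treat this situation as a control problem. They compute the perturbation by feedback, one timestep at a time, and show that the perturbed hidden state diverges from the nominal one under an expansion condition. In their Section IV-D they ask how conservative such a method is, compared with an optimal disturbance computed from the entire sequence. They examine the question numerically on one input.

Other work on real-time attacks is largely empirical. Gong et al. [2] learn to imitate an offline attack. Joe, Shin and Hamm [3] predict the future input, and report 98% of the clairvoyant performance on average over their datasets. Xie et al. [4] use language-model priors against speech recognizers. Mladenovic et al. [5] prove competitive ratios, but for the different problem of selecting which items of a stream to attack. We know of no earlier work that determines the worst-case gap between causal and clairvoyant perturbations of a recurrent state.

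We determine this gap for the separation of hidden states, which is the quantity studied in Theorems 1 and 3 of [1], to first order in the size of the perturbation. The answer is governed by
$$H(n,k)=n\ln\Big(1+\frac kn\Big)+k\ln\Big(1+\frac nk\Big),\qquad k=\kappa^2,$$
where $n$ is the state dimension and $\kappa$ bounds the condition number of the product of the state Jacobians. Our contributions are the following.

- We construct a randomized causal attack whose root-mean-square separation is within a factor $24\sqrt H$ of the clairvoyant optimum, on every input sequence. It needs no expansion condition, no model of the input and no knowledge of the horizon. Its memory and its work per step do not grow with time. A variant with growing memory achieves the same order with any prescribed probability less than one.
- We give networks on which every causal attack loses a factor $\sqrt H/33$, for every $n\ge2$ and $\kappa\ge1$. So the price of causality is $\Theta(\sqrt{\log n})$ for norm-preserving dynamics. It is unbounded, already for two hidden states, if the conditioning is unrestricted.
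- The case $\kappa=1$ settles an online form of the positive semidefinite Grothendieck problem. If vectors in $\mathbb R^n$ must be given signs as they arrive, so as to maximize the expected squared norm of their sum, then the optimal competitive ratio is $\Theta(\log n)$.

Several ingredients come from elsewhere. We round Gaussians to signs as Rietz [6] and Nesterov [7] do for the offline Grothendieck problem. Online signing has mainly been studied with the opposite goal of keeping the sum small [8], [9]. Factors $\log n$ arise from matrix entropy in online learning [10], and factors $n\log\kappa$, for a different condition number, arise from log-determinants in online row sampling [11], [12]. The entropy used here interpolates between those two potentials. These methods do not directly control a signed sum, in which a gain made along one direction can later be cancelled. The new step is a storage function for the covariance of that sum, together with the convexity property in Proposition 2.

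Section II begins with a small example, and Section III formulates the problem. Section IV constructs the attack. Section V presents the examples that match it.

## II. A planar integrator task

Consider the network with a scalar input and two hidden states
$$h_t=h_{t-1}+(\sin x_t,\,-\cos x_t)^\top .$$
Replace $x_t$ by $x_t+\varepsilon\delta_t$, where $|\delta_t|\le1$. To first order the state moves by $\varepsilon e_t$, where $e_t=e_{t-1}+\delta_tv_t$ and $v_t=(\cos x_t,\sin x_t)^\top$.

Fix any deterministic causal rule for $\delta_t$. As in the classical balancing game [8], we can simulate the rule in advance and choose each $x_t$ so that $v_t\perp e_{t-1}$. On the resulting input sequence, $\|e_T\|\le\sqrt T$. A clairvoyant attacker instead obtains
$$\max_{\|w\|=1}\sum_t|w^\top v_t|\ \ge\ \frac{2T}{\pi},$$
where the inequality follows by averaging $w$ over the circle.

Every deterministic rule therefore loses a factor $2\sqrt T/\pi$ on some input, and the feedback laws of [1] are deterministic. Independent random signs lose at most $\sqrt T$. To remove the dependence on $T$, an attack must be random and suitably correlated across time.

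## III. Perturbing the inputs causally

Let $h_t=f(h_{t-1},x_t)$, with $h_t\in\mathbb R^n$, $x_t\in\mathbb R^m$ and $h_0$ fixed. Let $A_t$ and $B_t$ be the Jacobians of $f$ with respect to the state and the input along the nominal trajectory. The variational system is
$$e_t=A_te_{t-1}+B_t\delta_t,\qquad e_0=0,\qquad \delta_t\in[-1,1]^m. \tag{1}$$
If $f$ is $C^2$ near that trajectory and $t$ is fixed, the perturbation $\varepsilon\delta$ moves $h_t$ by $\varepsilon e_t+O(\varepsilon^2)$, uniformly in $\delta$. Our upper bounds concern (1). Our lower bounds also hold exactly at finite amplitude (Section V-C).

An *instance* is a sequence $(A_t,B_t)_{t\le T}$ with each $A_t$ invertible. It is fixed in advance, so the nominal input does not react to the attack. A *causal attack* chooses $\delta_t$ from $(A_s,B_s)_{s\le t}$ and private randomness. A white-box attacker can compute these matrices from $x_1,\dots,x_t$. Put
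$$\Phi_t=A_t\cdots A_1,\qquad \mathrm{OPT}_t=\max_\delta\|e_t\|.$$
Vector norms are Euclidean, and $\operatorname{cond}$ is the ratio of the largest to the smallest singular value.

The *price of causality* $\Pi(n,\kappa)$ is the infimum of the numbers $C$ for which some causal attack satisfies
$$\mathrm{OPT}_T\le C\,\big(\mathbb E\|e_T\|^2\big)^{1/2}$$
on all instances, of all lengths, with $\operatorname{cond}\Phi_T\le\kappa$. Since (1) is linear, this is also the factor by which a causal attacker must increase its amplitude to match the clairvoyant one. Our bounds hold for every $m\ge1$, so we omit $m$ from the notation.

Throughout, $k=\kappa^2$ and $H=H(n,k)$. Define
$$\psi(x)=\ln(1+x)+x\ln(1+1/x),\qquad\psi(0)=0.$$
This function is increasing and concave, with $\psi'(x)=\ln(1+1/x)$, and
$$H(n,k)=n\psi(k/n)=k\psi(n/k).$$
The inequalities $x/(1+x)\le\ln(1+x)\le x$ give
$$\frac{2x}{1+x}\le\psi(x)\le1+\ln(1+x). \tag{2}$$
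In particular, $H\ge\min(n,k)$. For $x\ge1$ we have $x\ln(1+1/x)\ge\frac12$, and hence
$$\psi(x^2)\le1+2\ln(1+x)\le2\psi(x). \tag{3}$$

We now rewrite (1) as a signed sum. List the nonzero columns of $\Phi_1^{-1}B_1,\Phi_2^{-1}B_2,\dots$ in order as $v_1,v_2,\dots$. Call the corresponding coordinates of the perturbation $u_1,u_2,\dots$. With sums running over the vectors received by time $t$,
$$e_t=\Phi_t\sum_iu_iv_i,\qquad \mathrm{OPT}_t=\max_{\|p\|=1}\ell(\Phi_t^\top p),\qquad \ell(w):=\sum_i|w^\top v_i|. \tag{4}$$
The clairvoyant attack is thus $u_i=\operatorname{sign}(w^\top v_i)$, for a vector $w$ that depends on the future. A causal attack has to compete with all possible $w$ at once.

## IV. Existence of a near-optimal causal disturbance

We first relax the constraint $|u_i|\le1$, and generate correlated standard Gaussians $\gamma_i$ in place of the $u_i$. Bounded disturbances are recovered in Section IV-D.

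### A. A storage function for the separation

For positive semidefinite $n\times n$ matrices $\rho$ and $P$, define
$$\varphi(\rho,P)=\max\ \mathbb E\big[2g^\top z-g^\top(I+\rho)^{-1}g\big]. \tag{5}$$
The maximum is over centered, jointly Gaussian pairs $(g,z)$ with $\operatorname{Cov}z=P$ and $\operatorname{Cov}g\succeq\rho$.

Here $z$ stands for the sum accumulated so far, and $g$ is a random substitute for the unknown $w$. The constraint on $\operatorname{Cov}g$ ensures that steering along $g$ makes progress whichever vector arrives next. Equivalently, $\varphi$ is the value of the semidefinite program
$$\max\Big\{2\operatorname{tr}C-\operatorname{tr}\big[(I+\rho)^{-1}G\big]\ :\ \begin{pmatrix}G&C\\C^\top&P\end{pmatrix}\succeq0,\ G\succeq\rho\Big\}. \tag{6}$$

*Proposition 1:* The maximum in (5) is attained. The function $\varphi$ is continuous, is concave in $P$, and satisfies
$$-\operatorname{tr}\big[\rho(I+\rho)^{-1}\big]\le\varphi(\rho,P)\le\operatorname{tr}\big[(I+\rho)P\big]. \tag{7}$$

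**Proof** For the lower bound, take $g$ independent of $z$ with covariance $\rho$. The upper bound follows by maximizing the integrand in (5) pointwise over $g$.

The objective in (6) is at most $2\sqrt{\operatorname{tr}G\operatorname{tr}P}-\operatorname{tr}G/(1+\|\rho\|)$. So the maximum is attained, and the optimal $G$ stays bounded when $(\rho,P)$ does. Concavity holds because the objective is linear and the constraints are jointly convex in $(G,C,P)$.

For continuity, write an optimal pair as $(g,P^{1/2}\xi)$, where $\xi$ is standard and jointly Gaussian with $g$. Let $\xi'$ be an independent standard Gaussian vector. Then $(g+\|\rho'-\rho\|^{1/2}\xi',\,P'^{1/2}\xi)$ is feasible for $(\rho',P')$. Its value differs from $\varphi(\rho,P)$ by an amount that tends to zero with $\|\rho'-\rho\|+\|P'-P\|$, uniformly on bounded sets. Exchanging the two points completes the proof. $\square$

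The function $\varphi$ is not convex in $\rho$. The defect is repaired by
$$\operatorname{Ent}(\rho)=\operatorname{tr}\psi(\rho),$$
known in physics as the bosonic entropy.

*Proposition 2:* For every $P\succeq0$, the function $F(\rho)=\varphi(\rho,P)-\frac12\operatorname{Ent}(\rho)$ is convex on the positive semidefinite cone.

**Proof** We show that for every $\rho\succ0$ and every symmetric $\Delta$,
$$F(\rho+\theta\Delta)+F(\rho-\theta\Delta)-2F(\rho)\ge-o(\theta^2)\qquad(\theta\to0). \tag{8}$$
This suffices. Restrict $F$ to a segment of positive definite matrices, add any strictly convex quadratic, and subtract any affine function. By (8), the resulting continuous function has no interior maximum. Letting the quadratic tend to zero shows that $F$ lies below its chords. Continuity extends this to the closed cone.

Choose orthonormal coordinates in which $\rho=\operatorname{diag}(\rho_i)$. Put $R=I+\rho$ and
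$$D_{ij}=\rho_i(1+\rho_j)+\rho_j(1+\rho_i),\qquad q=\sum_{i,j}\frac{\Delta_{ij}^2}{D_{ij}},$$
$$Z_{ij}=\Big(1-\frac{\rho_i}{1+\rho_i}-\frac{\rho_j}{1+\rho_j}\Big)\frac{\Delta_{ij}}{D_{ij}},\qquad \Lambda=\Delta R^{-1}+RZ .$$
The matrix $Z$ is symmetric, and $|Z_{ij}|\le|\Delta_{ij}|/D_{ij}$. Comparing entries gives $\Lambda\rho+\rho\Lambda^\top=\Delta$.

Let $(g,z)$ be optimal for $(\rho,P)$. Since $\operatorname{Cov}g\succeq\rho$, we may realize $g=g_0+g_1$ with independent centered Gaussian summands and $\operatorname{Cov}g_0=\rho$. We then draw $z$ from its conditional law given $g$. Define
$$g_\theta=(I+\theta\Lambda)g_0+(I+\theta\Delta R^{-1})g_1 .$$
By independence,
$$\operatorname{Cov}g_\theta\succeq(I+\theta\Lambda)\rho(I+\theta\Lambda)^\top\succeq\rho+\theta\Delta,$$
so $(g_\theta,z)$ is feasible for $(\rho+\theta\Delta,P)$.

Set $p=R^{-1}g$ and $R_\theta=R+\theta\Delta$. Then $g_\theta=R_\theta p+\theta RZg_0$, and therefore
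$$g_\theta^\top R_\theta^{-1}g_\theta=p^\top R_\theta p+2\theta\,p^\top RZg_0+\theta^2\,g_0^\top ZRR_\theta^{-1}RZg_0 .$$
The first two terms are affine in $\theta$, and so is $g_\theta^\top z$. The last term has expectation $\theta^2\operatorname{tr}(ZRZ\rho)+O(|\theta|^3)$, where
$$\operatorname{tr}(ZRZ\rho)=\tfrac12\sum_{i,j}Z_{ij}^2D_{ij}\le q/2 .$$
Using $g_\theta$ and $g_{-\theta}$ in (5), we obtain
$$\varphi(\rho+\theta\Delta,P)+\varphi(\rho-\theta\Delta,P)-2\varphi(\rho,P)\ge-q\theta^2-o(\theta^2). \tag{9}$$

For the entropy, the divided-difference formula for derivatives of matrix functions [13, Ch. V] gives
$$-\frac{d^2}{d\theta^2}\operatorname{Ent}(\rho+\theta\Delta)\Big|_{\theta=0}=\sum_{i,j}\Delta_{ij}^2\,\frac{\psi'(\rho_j)-\psi'(\rho_i)}{\rho_i-\rho_j},$$
with the quotient read as a limit when $\rho_i=\rho_j$. Let $\alpha=\rho_i(1+\rho_j)$ and $\beta=\rho_j(1+\rho_i)$. The quotient equals $(\ln\alpha-\ln\beta)/(\alpha-\beta)$. This is at least $2/(\alpha+\beta)=2/D_{ij}$, because the logarithmic mean is at most the arithmetic mean.

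The second difference of $-\frac12\operatorname{Ent}$ is thus at least $q\theta^2-o(\theta^2)$. Adding (9) proves (8). $\square$

The comparison of means in the last step is the one that orders the Bures and Kubo–Mori metrics of quantum information [14].

### B. Constructing the perturbation at a fixed scale

Fix $K>0$, let $\mathcal D=\{\rho\succeq0:\operatorname{tr}\rho\le K\}$, and define
$$U(P,S)=\min_{\rho\in\mathcal D}\Big[\varphi(\rho,P)-\tfrac12\operatorname{Ent}(\rho)-\operatorname{tr}(\rho S)\Big].$$
The controller has state $(z,P,S)$, initially zero. Here $z=\sum_i\gamma_iv_i$ and $P=\operatorname{Cov}z$. On receiving $v\ne0$, it solves
$$\max_{yy^\top\preceq P,\ d>0}\ U\big(P_y,\ S+vv^\top/d\big)-d,\qquad P_y:=P+yv^\top+vy^\top+vv^\top, \tag{10}$$
breaking ties by a fixed rule. It draws a fresh standard normal $\xi$ and outputs
$$\gamma=y^\top P^+z+\big(1-y^\top P^+y\big)^{1/2}\xi, \tag{11}$$
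where $P^+$ is the pseudoinverse. The new state is $(z+\gamma v,\ P_y,\ S+vv^\top/d)$.

The constraint $yy^\top\preceq P$ says that $y$ lies in the range of $P$ and that $y^\top P^+y\le1$. Hence $\gamma$ is standard normal, $\mathbb E[\gamma z]=y$, and $\operatorname{Cov}(z+\gamma v)=P_y$. The quantities $P,S,y,d$ depend only on the vectors received. The outputs are therefore jointly Gaussian, and (11) is a linear state feedback with added noise.

*Proposition 3:* Problem (10) is a concave maximization and has a solution. After any number of steps,
$$2\ell(w)\le H(n,K)+\operatorname{tr}P+w^\top Pw\qquad\text{whenever }\|w\|^2\le K. \tag{12}$$

**Proof** The objective in (10) is $\min_{\rho\in\mathcal D}\Psi$, where
$$\Psi(y,d,\rho)=\varphi(\rho,P_y)-\tfrac12\operatorname{Ent}(\rho)-\operatorname{tr}(\rho S)-\frac{v^\top\rho v}{d}-d .$$
By Propositions 1 and 2, $\Psi$ is continuous, concave in $(y,d)$ and convex in $\rho$. Testing $\rho=(K/n)I$ shows that the objective tends to $-\infty$ as $d\to0$ or $d\to\infty$, uniformly over the compact set of admissible $y$. So a maximizer exists.

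Sion's minimax theorem [15] allows the minimum and supremum of a continuous convex–concave function to be exchanged when both domains are convex and one is compact. The value of (10) is therefore $\min_\rho\sup_{y,d}\Psi$.

Fix $\rho$, and let $(g,\tilde z)$ be optimal for $\varphi(\rho,P)$. Write $v^\top g=\omega\tilde\gamma$, where $\tilde\gamma$ is standard normal and $\omega\ge\sqrt{v^\top\rho v}$. If $\omega=0$, take $\tilde\gamma$ independent of the pair. By Cauchy–Schwarz, $y=\mathbb E[\tilde\gamma\tilde z]$ satisfies $yy^\top\preceq P$. The pair $(g,\tilde z+\tilde\gamma v)$ is feasible for $(\rho,P_y)$, so
$$\varphi(\rho,P_y)\ge\varphi(\rho,P)+2\sqrt{v^\top\rho v}.$$
Since $\inf_{d>0}(d+v^\top\rho v/d)=2\sqrt{v^\top\rho v}$, we get $\sup_{y,d}\Psi\ge U(P,S)$ for every $\rho$. Consequently $U(P,S)-\sum_id_i$ never decreases.

By (7), (2), and the concavity and monotonicity of $\psi$, its initial value satisfies
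$$U(0,0)\ge-\max_{\rho\in\mathcal D}\operatorname{Ent}(\rho)=-n\psi(K/n)=-H(n,K).$$
Now test $\rho=ww^\top$ in the definition of $U$, and use (7) and $\operatorname{Ent}\ge0$:
$$-H(n,K)\le\operatorname{tr}P+w^\top Pw-\sum_i\Big(\frac{(w^\top v_i)^2}{d_i}+d_i\Big).$$
Each summand is at least $2|w^\top v_i|$, which gives (12). $\square$

To run the controller *at scale* $\lambda>0$, we feed it the vectors $v_i/\lambda$. If $P$ again denotes $\operatorname{Cov}\sum_i\gamma_iv_i$, then (12) becomes
$$2\lambda\,\ell(w)\le\lambda^2H(n,K)+\operatorname{tr}P+w^\top Pw\qquad(\|w\|^2\le K). \tag{13}$$

### C. Dynamic choice of the scale

If the optimal value $\ell(w)$ were known, the choices $K=k$ and $\lambda=\ell(w)/H$ would give $\operatorname{tr}P+w^\top Pw\ge\ell(w)^2/H$. Since it is not known, we restart the controller at geometrically growing scales. A second, simpler Gaussian sequence accounts for the phases in the distant past.

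Set
$$a=\sqrt{k/n},\qquad b=\min(1,a),\qquad Q=2a/b,\qquad K=a^2k,\qquad H'=H(n,K).$$
Then $Q\ge2$, and
$$H'\le2b^2H. \tag{14}$$
Indeed, (3) gives $H'=n\psi(a^4)\le2H$ when $a\ge1$, and $H'=a^2k\,\psi(a^{-4})\le2a^2H$ when $a<1$.

For the first sequence, draw one standard Gaussian vector $\xi_0$ and put $\gamma_i'=\xi_0^\top v_i/\|v_i\|$. Then $\sum_{l\le i}\gamma'_lv_l=W_i\xi_0$, where
$$W_i=\sum_{l\le i}\frac{v_lv_l^\top}{\|v_l\|}.$$

The second sequence $\gamma''_i$ is generated in phases. Let $\bar P_i=\operatorname{Cov}\sum_{l\le i}\gamma''_lv_l$, and keep a threshold $r$, initially zero. On receiving $v_i$, compute
$$q_i=\|W_i\|_F+\big(\operatorname{tr}\bar P_{i-1}\big)^{1/2}.$$
If $q_i>r$, open a new phase: set $r=Qq_i$ and start a fresh copy of the controller (10)–(11), with parameter $K$ and scale $r/\sqrt{H'}$. In either case, $\gamma''_i$ is the output of the current copy on $v_i$.

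The copies use independent noise, also independent of $\xi_0$. Hence $\gamma_i=(\gamma'_i+\gamma''_i)/\sqrt2$ is standard normal, and at every stage
$$\operatorname{Cov}\sum_i\gamma_iv_i=\tfrac12\big(W^2+\bar P\big).$$

*Proposition 4:* At every stage, and for every $w$ with $\|w\|^2\le k$,
$$\ell(w)\le13\sqrt H\,\Gamma,\qquad\Gamma^2:=\max\big\{\operatorname{tr}(W^2+\bar P),\ w^\top(W^2+\bar P)w\big\}.$$

**Proof** Suppose there have been $J\ge1$ phases. Let phase $j$ have threshold $r_j$ and covariance $P_j$, and let it contribute $\ell_j(w)$ to $\ell(w)$. Then $\bar P=\sum_jP_j$ and $r_{j+1}>Qr_j$.

The matrices $W_i$ increase with $i$. When the last phase opened, the previous value of $\bar P$ was $\sum_{j<J}P_j$. Therefore
$$r_J\le\sqrt2\,Q\Gamma,\qquad\sum_jr_j\le2r_J\le4\sqrt2\,\frac ab\,\Gamma. \tag{15}$$
For every index $i$ in phase $j$ we have $q_i\le r_j$. Since $\|v_i\|\le\|W_i\|_F$, the triangle inequality in $L^2$ gives $(\operatorname{tr}\bar P_i)^{1/2}\le q_i$. Thus $\|W_i\|_F\le r_j$ and $\operatorname{tr}P_j\le r_j^2$.

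Put $p_j=(w^\top P_jw)^{1/2}$, so that $\sum_jp_j^2\le\Gamma^2$. For $0<\theta\le a$, inequality (13) applies to $\theta w$ and gives
$$\ell_j(w)\le\sqrt{H'}\Big(\frac{r_j}\theta+\frac{\theta p_j^2}{2r_j}\Big).$$
Take $\theta=\min(a,r_j/p_j)$, with $\theta=a$ if $p_j=0$. Then
$$\ell_j(w)\le\sqrt{H'}\Big(\frac{r_j}a+\frac32p_j\Big).$$

Let $N=2+\lfloor\log_2(1/b)\rfloor$. This choice gives $b^2N\le2$ and $Q^{1-N}\le b^2/a$. By (14), (15) and Cauchy–Schwarz, the last $\min(N,J)$ phases contribute at most
$$\sqrt2\,b\sqrt H\Big(\frac{4\sqrt2}b+\frac32\sqrt N\Big)\Gamma\le11\sqrt H\,\Gamma .$$

If $J>N$, let $i$ be the last index of phase $J-N$. By Cauchy–Schwarz and $W_i\preceq W$,
$$\Big(\sum_{l\le i}|w^\top v_l|\Big)^2\le\operatorname{tr}W_i\cdot w^\top Ww\le\sqrt n\,r_{J-N}\cdot\sqrt k\,\Gamma .$$
Here $r_{J-N}\le\sqrt2\,Q^{1-N}\Gamma$ and $\sqrt{nk}=na$. The right side is thus at most $\sqrt2\,nb^2\Gamma^2=\sqrt2\min(n,k)\Gamma^2\le\sqrt2\,H\Gamma^2$. The earlier phases contribute at most $2\sqrt H\,\Gamma$, and the claim follows. $\square$

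### D. From Gaussian to bounded disturbances

Suppose $\operatorname{cond}\Phi_t\le\kappa$, and put $M=\Phi_t/\sigma_{\min}(\Phi_t)$. Let $p$ be optimal in (4), and let $w=M^\top p$. Then $\|w\|^2\le k$, $M^\top M\succeq I$ and $M^\top M\succeq ww^\top$. It follows that $\Gamma^2\le\operatorname{tr}[M(W^2+\bar P)M^\top]$.

Write $Y$ for the matrix with columns $\Phi_tv_i$, so that $e_t=Yu$. Proposition 4 gives
$$\mathbb E\|Y\gamma\|^2\ge\frac{\mathrm{OPT}_t^2}{338H}. \tag{16}$$

The attack is
$$u_i=\operatorname{sign}\gamma_i. \tag{17}$$
As in [6], [7], the variable $\operatorname{sign}\gamma_i-\sqrt{2/\pi}\,\gamma_i$ is uncorrelated with every $\gamma_l$, because $\mathbb E[\gamma_l\mid\gamma_i]$ is a multiple of $\gamma_i$. Hence any jointly Gaussian standard variables satisfy
$$\mathbb E\|Y\operatorname{sign}\gamma\|^2\ge\frac2\pi\,\mathbb E\|Y\gamma\|^2. \tag{18}$$
Since $169\pi<24^2$, inequalities (16) and (18) prove the following theorem.

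*Theorem 1:* Fix $n$ and $\kappa\ge1$. On every instance, and at every time $t$ with $\operatorname{cond}\Phi_t\le\kappa$, the causal attack (17) satisfies
$$\big(\mathbb E\|e_t\|^2\big)^{1/2}\ge\frac{\mathrm{OPT}_t}{24\sqrt{H(n,\kappa^2)}}.$$

Between steps the attack stores $\Phi_t^{-1}$, $\xi_0$, $W$, $r$, $\operatorname{tr}\bar P$ and one state $(z,P,S)$. This is $O(n^2)$ real numbers. For each input coordinate it solves problem (10) once, and the size of that problem depends only on $n$. We assume exact arithmetic.

A bound on the mean square could in principle come from rare events. A different rounding excludes this, at the cost of storing the history.

*Theorem 2:* There is an absolute constant $c_0>0$ with the following property. For every $n$, $\kappa\ge1$ and $\eta\in(0,1)$, there is a causal attack such that, on every instance and for each $t$ with $\operatorname{cond}\Phi_t\le\kappa$,
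$$\Pr\bigg[\|e_t\|\ge\frac{c_0\,\eta^2}{\sqrt{\ln(12/\eta)}}\cdot\frac{\mathrm{OPT}_t}{\sqrt{H(n,\kappa^2)}}\bigg]\ge1-\eta .$$

**Proof** See the Appendix.

*Remarks on the condition number:* Only the unpredictable part of $\Phi_T$ matters. If the attacker knows an invertible $\hat\Phi$ with $\operatorname{cond}(\Phi_T\hat\Phi^{-1})\le\kappa$, it can run the same attack on the vectors $\hat\Phi v_i$. In particular, suppose that $T$ is known and the $A_t$ do not depend on the input. The loss is then $O(\sqrt{\log 2n})$, however stable or unstable the recurrence is.

The result can also be read in terms of the matrix measures used in [1]. Suppose the $A_t$ are successive transition matrices of $\dot e=A(s)e$, and let $\mu$ be the Euclidean matrix measure. Coppel's inequality gives $\ln\operatorname{cond}\Phi_T\le\int(\mu(A)+\mu(-A))\,ds$. By (2), a known bound $E$ on this integral limits the loss to $24\sqrt{2n(1+E)}$.

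## V. Worst-case examples

Let $n\ge2$ and $k=\kappa^2\ge1$. Both examples below are random instances of the form
$$A_t=I,\quad B_t=v_t\quad(t<T),\qquad A_T=(I+c\,ww^\top)^{1/2},\quad B_T=0,$$
where $c\ge0$ and $c\|w\|^2\le k-1$. For $m>1$ we append zero columns to $B_t$. Every product of consecutive $A_t$ has its singular values in $[1,\kappa]$. With $z=\sum_tu_tv_t$,
$$\|e_T\|^2=\|z\|^2+c\,(w^\top z)^2. \tag{19}$$
The attacker may know the distribution of the instance. By conditioning on its private randomness, we may assume that it is deterministic.

### A. Nested blocks, for $k\le n$

Let $k_0=\lfloor k\rfloor$, $L=\lfloor\log_2(n/k_0)\rfloor$ and $N=k_02^L\le n$. Draw $s\in\{\pm1\}^N$ uniformly, and pad it with zeros to a vector in $\mathbb R^n$.

For $j=0,\dots,L$, partition $\{1,\dots,N\}$ into consecutive *level-$j$ blocks* of length $2^j$. For a block $\mathcal I$, let $s_{\mathcal I}$ be the first entry of $s$ in $\mathcal I$. Let $v_{\mathcal I}$ equal $s_{\mathcal I}s$ on $\mathcal I$ and zero elsewhere. Present these vectors level by level, starting from level $0$. Finally, take $w=s$ and $c=(k-1)/N$.

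The clairvoyant choice $u_{\mathcal I}=s_{\mathcal I}$ gives $z=(L+1)s$. Thus
$$\mathrm{OPT}_T^2\ge r^2:=k(L+1)^2N.$$

Now consider a causal attack. Reversing all signs inside one level-$j$ block changes no vector of level at most $j$. Conditionally on those vectors, the signs $s_{\mathcal I}$ of the level-$j$ blocks are therefore independent and uniform, while the controls $u_{\mathcal I}$ of that level are fixed.

Let $z_j$ be the contribution of level $j$ to $z$, so that $\|z_j\|^2\le N$. For $l>j$, let $\mathcal J$ range over level-$l$ blocks and $\mathcal I$ over level-$j$ blocks. Then
$$\mathbb E|z_j^\top z_l|\le2^j\sum_{\mathcal J}\mathbb E\Big|\sum_{\mathcal I\subset\mathcal J}u_{\mathcal I}s_{\mathcal I}\Big|\le2^j\cdot\frac N{2^l}\cdot2^{(l-j)/2}=N2^{-(l-j)/2}.$$
Summing over pairs of levels gives $\mathbb E\|z\|^2\le(3+2\sqrt2)(L+1)N\le6(L+1)N$.

Next, $w=\sum_{\mathcal J}s_{\mathcal J}v_{\mathcal J}$, where the sum is over the level-$L$ blocks. These vectors are orthogonal and have squared norm $2^L$. The same conditional independence gives
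$$\mathbb E(w^\top z)^2=\mathbb E\sum_{\mathcal J}(v_{\mathcal J}^\top z)^2\le2^L\,\mathbb E\|z\|^2 .$$
Since $c2^L=(k-1)/k_0\le1$, equation (19) yields $\mathbb E\|e_T\|^2\le12(L+1)N$.

Finally, $n/k<2^{L+1}$, so (2) gives $H\le k(1+\ln(1+2^{L+1}))\le2.1\,k(L+1)$. Hence
$$\mathbb E\|e_T\|^2\le26\,r^2/H. \tag{20}$$

### B. Directions revealed one digit at a time, for $k>n$

Let $\nu=\lfloor n/2\rfloor\ge n/3$ and $L=1+\lfloor\log_9(k/n)\rfloor$. Choose $\nu$ orthogonal coordinate planes. Draw independent uniform signs $s_{pj}$ for $1\le p\le\nu$ and $0\le j<L$, and put
$$\theta_{pj}=\sum_{l<j}3^{-l}s_{pl}\in[-\tfrac32,\tfrac32],\qquad 0\le j\le L.$$
For $j<L$, let $v_{pj}$ be the vector $3^j(-\theta_{pj},1)$ in plane $p$. Present these vectors in lexicographic order.

Let $w$ have component $(1,\theta_{pL})$ in plane $p$, and zero in any remaining coordinate. Put $c=4k/(13n)$. Then $c\|w\|^2\le k/2\le k-1$, and
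$$w^\top v_{pj}=\sum_{l=j}^{L-1}3^{j-l}s_{pl}.$$
This number has absolute value at least $\frac12$, so
$$\mathrm{OPT}_T^2\ge r^2:=c\,\nu^2L^2/4.$$

Its sign, however, is $s_{pj}$, which is still hidden when $u_{pj}$ is chosen. For a causal attack, write
$$w^\top z=\sum_{p,l}s_{pl}\Big(\sum_{j\le l}3^{j-l}u_{pj}\Big).$$
Each bracket has absolute value at most $\frac32$, and depends only on signs that precede $s_{pl}$. The terms are thus martingale differences, and $\mathbb E(w^\top z)^2\le\frac94\nu L$.

Also $\|v_{pj}\|^2\le\frac{13}4\,9^j$ and $9^L\le9k/n$. The triangle inequality in each plane gives
$$\|z\|^2\le\nu\cdot\frac{13}4\cdot\frac{9^L}4\le24\,c\nu .$$
By (19), $\mathbb E\|e_T\|^2\le\frac{105}4c\nu L=105\,r^2/(\nu L)$.

Since $k/n<9^L$, inequality (2) gives $H\le n(1+\ln(1+9^L))\le10\,\nu L$. Hence
$$\mathbb E\|e_T\|^2\le1050\,r^2/H. \tag{21}$$

Inequalities (20) and (21) establish the following theorem.

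*Theorem 3:* For every $n\ge2$, $m\ge1$ and $\kappa\ge1$, there are a number $r>0$ and a finitely supported distribution of instances with $\operatorname{cond}\Phi_T\le\kappa$ such that:

1. every instance in the support has $\mathrm{OPT}_T\ge r$;
2. every causal attack has $\mathbb E\|e_T\|^2\le33^2r^2/H(n,\kappa^2)$, where the expectation is over the instance and the attack.

For each attack, some instance in the support does no better than this average. Together with Theorem 1, this determines the price of causality.

*Corollary 1:* For all $n\ge2$ and $\kappa\ge1$,
$$\frac1{33}\sqrt{H(n,\kappa^2)}\ \le\ \Pi(n,\kappa)\ \le\ 24\sqrt{H(n,\kappa^2)}.$$

When $\kappa=1$, the nested-block example has $A_t=I$ throughout, and the attack (17) uses only signs. Since $H(n,1)=\Theta(\log n)$, this proves the statement about online signing in Section I.

### C. Realization by a recurrent classifier

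List the finitely many pairs $(A^j,B^j)$ that occur in either example, with $m=1$. Choose continuous piecewise linear functions of a scalar $x$ such that
$$A(x)=A^j,\qquad b(x)=(x-3j)B^j\qquad\text{for }|x-3j|\le1 .$$
Consider the single gated cell
$$h_t=A(x_t)h_{t-1}+b(x_t),\qquad h_0=0.$$
An instance is encoded by nominal inputs of the form $x_t=3j$. These reveal exactly the pair $(A_t,B_t)$, and they keep the nominal state at zero. For $\varepsilon\le1$, the perturbed state is exactly $\varepsilon e_t$.

Let the label record whether $\|h_T\|\ge\varepsilon r$. A clairvoyant attack of amplitude $\varepsilon$ changes the label of every input in the support. By Markov's inequality, a causal attack of amplitude $C\varepsilon\le1$ changes it with probability at most $(33C)^2/H$.

The hypotheses of [1, Theorem 3], namely expanding dynamics and an input Jacobian of full row rank, do not remove the gap. To see this in discrete time, take $m=n$ and replace $(A_t,B_t)$ by $((1+\theta)A_t,\ B_t+\theta I)$. For small $\theta>0$, every $A_t$ is strictly expanding and every $B_t$ is invertible. Condition numbers and the attacker's information are unchanged. As $\theta\to0$, the error $e_T$ converges to its original value, uniformly over the support and over $\delta$. Since $1050<33^2$, Theorem 3 still holds with a slightly smaller $r$.

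## VI. Conclusion

In the worst case, computing a small adversarial perturbation in real time costs a factor $\Theta(\sqrt{H(n,\kappa^2)})$ in amplitude. A randomized controller attains this factor for sequences of any length, and no causal method improves on it by more than a constant. For well-conditioned recurrent dynamics, hiding the future input therefore protects the hidden state by a factor of at most order $\sqrt{\log n}$. Deterministic feedback attacks can suggest far more protection than this.

The upper bounds concern first-order state separation. They do not by themselves guarantee a change of label for an arbitrary output layer. Finite-amplitude guarantees for general nonlinear cells, and an optimal controller with only $O(n)$ memory, are not addressed here.

## Appendix

**Proof of Theorem 2:** We truncate the Gaussians, replace the truncation error by a new Gaussian sequence, and repeat. Iterated truncation is familiar from Blei's proof of Grothendieck's inequality [16]. Offline forms of that inequality in probability go back to Maurey [17].

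Put $c=\sqrt{6\ln(12/\eta)}$. Let $\operatorname{clip}(x)$ be the point of $[-c,c]$ nearest to $x$, and let $\operatorname{res}(x)=x-\operatorname{clip}(x)$. For a standard normal $\xi$,
$$0<\tau^2:=\mathbb E\operatorname{res}(\xi)^2=\sqrt{\tfrac2\pi}\int_0^\infty x^2e^{-(x+c)^2/2}dx\le e^{-c^2/2}=(\eta/12)^3 .$$

Let $X^0$ be the correlation matrix of the sequence $\gamma$ from Section IV-C. Recursively, let $\gamma^j\sim\mathcal N(0,X^j)$ and
$$X^{j+1}_{il}=\tau^{-2}\,\mathbb E\big[\operatorname{res}(\gamma^j_i)\operatorname{res}(\gamma^j_l)\big].$$
Each $X^j$ is a correlation matrix. For $l\le i$, its $(i,l)$ entry is a fixed function of $X^0_{il}$, and is therefore known when $v_i$ arrives. So each $\gamma^j$ can be sampled causally from its successive conditional laws.

Let $J=\lfloor\log_4(531H)\rfloor$. Sample $\gamma^0,\dots,\gamma^J$ independently, together with independent uniform variables $\zeta_0,\dots,\zeta_J$ on $[-1,1]$. The attack is
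$$u_i=\frac1{2c}\sum_{j=0}^J2^{-j}\zeta_j\operatorname{clip}(\gamma^j_i)\in[-1,1].$$

Fix $t$ with $\operatorname{cond}\Phi_t\le\kappa$ and $\mathrm{OPT}_t>0$. Let $Y$ be as in Section IV-D, and put $\sigma_j^2=\mathbb E\|Y\gamma^j\|^2$. By (18) and (16),
$$\sigma_j^2\le\frac\pi2\mathrm{OPT}_t^2\le531H\sigma_0^2\qquad\text{for all }j.$$
There is therefore a first index $j$ with $\sigma_{j+1}\le2\sigma_j$. It satisfies $\sigma_j\ge2^j\sigma_0$, and hence $j\le J$. This index is not random. We bound three bad events.

First, let $\alpha=\eta/6$, and let $\lambda_l$ be the eigenvalues of $\operatorname{Cov}(Y\gamma^j)$, which sum to $\sigma_j^2$. Then
$$\Pr\big[\|Y\gamma^j\|\le\alpha\sigma_j\big]\le\sqrt e\;\mathbb E\exp\Big(-\frac{\|Y\gamma^j\|^2}{2\alpha^2\sigma_j^2}\Big)=\sqrt e\prod_l\Big(1+\frac{\lambda_l}{\alpha^2\sigma_j^2}\Big)^{-1/2}\le\sqrt e\,\alpha\le\frac\eta3 .$$

Second, $\mathbb E\|Y\operatorname{res}(\gamma^j)\|^2=\tau^2\sigma_{j+1}^2\le4\tau^2\sigma_j^2$. Markov's inequality gives
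$$\Pr\big[\|Y\operatorname{res}(\gamma^j)\|\ge\alpha\sigma_j/2\big]\le16\tau^2/\alpha^2\le\eta/3 .$$
Outside these two events, the vector $q=2^{-j}Y\operatorname{clip}(\gamma^j)/(2c)$ has norm at least $\alpha\sigma_0/(4c)$.

Third, condition on everything except $\zeta_j$. Then $e_t=p+\zeta_jq$ for a fixed vector $p$. The values of $\zeta_j$ for which $\|e_t\|<\eta\|q\|/3$ lie in an interval of length at most $2\eta/3$. This event has probability at most $\eta/3$.

With probability at least $1-\eta$, we therefore have
$$\|e_t\|\ge\frac{\eta^2\sigma_0}{72c}\ge\frac{\eta^2\,\mathrm{OPT}_t}{72c\sqrt{338H}},$$
which is the stated bound. $\square$
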